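# The Linear Multiple Choice Knapsack Problem with Several Rows: A Nearly Optimal Second Phase for Collinear Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear multiple choice knapsack problem with a fixed number $d$ of knapsack rows. Suppose that $K$ of the multiple choice sets, with $J$ variables in all, each have collinear weight vectors. This is automatic when $d=1$, and it holds for the sets obtained by linearizing a separable program. Let $M$ be the number of other variables, and let $L=4+2\log_2(J/K)$. Once the lower convex boundaries of the $K$ sets are stored in arrays, the problem can be solved exactly and deterministically in $O(M+KL(\log L)^d)$ arithmetic operations. The best bounds we know in the literature are $O(M+J)$ for fixed $d$ and, for $d=1$, a bound of order $KL^2$ in the multiple choice variables. We also show that $\Omega(M+KL)$ operations are necessary, even with randomization.

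## I. Introduction

Fix an integer $d\ge1$. The problem treated in this paper is

$$\text{(LMCK)}\qquad Z^*=\text{Minimize}\ \sum_{j\in N}c_jx_j$$

subject to

$$\sum_{j\in N}a_jx_j=a_0,\tag{1}$$

$$\sum_{j\in J_k}x_j=1\quad\text{for every multiple choice set }J_k,\tag{2}$$

$$x_j\ge0\ \ (j\in N),\qquad x_j\le1\ \ (j\in I').\tag{3}$$

Here $a_0$ and the weights $a_j$ lie in $\mathbb R^d$, and $I'$ and the sets $J_k$ are pairwise disjoint. We also write $N$ for the number of variables. Time is measured in arithmetic operations, comparisons and array accesses. Hidden constants depend only on $d$, and logarithms are to base 2.

Call a multiple choice set *collinear* if its weights lie on a line, which may vary from set to set. For $d=1$ every set is collinear. For any $d$, piecewise linearization of a separable program

$$\min\Big\{\sum_k\psi_k(z_k):\ \sum_kz_k\alpha_k=a_0\Big\}$$

produces one collinear set for each function $\psi_k$.

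A collinear set may be replaced by its lower convex boundary. Unless this is a single point, it is a *chain*: a list of $n_k\ge2$ variables with weights $\beta_k+z_{kl}\alpha_k$ and costs $c_{kl}$, where $\alpha_k\ne0$,

$$z_{k1}<\dots<z_{kn_k},\qquad\text{and}\qquad s_{kl}=\frac{c_{k,l+1}-c_{kl}}{z_{k,l+1}-z_{kl}}\ \text{ is nondecreasing in }l.\tag{4}$$

Finding the chains is Phase I, and solving the resulting problem is Phase II. If the collinear sets have $J$ variables and the largest has $J_{max}$, Phase I takes $O(J\log J_{max})$ steps. It is unnecessary when the $\psi_k$ are convex, and it need not be repeated when $a_0$ or the vectors $\alpha_k,\beta_k$ change.

For $d=1$, Zemel [14] gave a linear time Phase II, and hence the overall bound

$$O(J\log J_{max})+O(N).\tag{5}$$

He also solved problems with $K$ chains and $I$ simple variables in $O(K\log^2(J/K))+O(I\log(N/I))$ steps; see also Dudziński and Walukiewicz [3]. Dyer [4] and Zemel [15] later reduced (5) to $O(N)$. The algorithm of [15], based on the multidimensional search of Megiddo [12], is linear for every fixed $d$; see also [13]. Linear time is optimal for unprocessed data, but chains need not be read in full.

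We know of no published sublinear bound for $d\ge2$ that is independent of the numerical data. Nesting Megiddo's search around binary searches in the chains costs one logarithmic factor per row, and leads to $K\log^{d+1}(J/K)$. The selection algorithms of [7] and [9] need only one logarithm, but they correspond to one row and equally spaced weights. The bounds for scaling methods [8] depend on the precision and on subdeterminants. Chan [1] comes within a doubly logarithmic factor of $k\log n$ for detecting a common point of $k$ convex $n$-gons. That problem concerns maxima of convex functions of one variable, whereas ours concerns sums in $d$ variables.

We show that one logarithm suffices for every fixed number of rows, up to doubly logarithmic factors. Suppose there are $K\ge1$ chains with $J$ variables in all, and $M$ other variables. The latter may be simple variables or members of arbitrary unsorted sets. Theorem 1 performs Phase II in

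$$O\big(M+KL(\log L)^d\big)\ \text{ steps},\qquad L=4+2\log(J/K).\tag{6}$$

This bound replaces the second term of (5). It is always $O(N)$, and its dependence on $J$ is sublinear as $J/K$ grows. By Theorem 2, it is within a factor $O((\log L)^d)$ of the best possible.

Our algorithm searches the chains only to a limited depth and then flattens them, so that a fixed fraction can be removed. This can lead to a wrong conclusion, but only if many of the searches were following the optimal solution. Each error therefore uses up part of a potential of size $O(KL)$, and a search that tolerates a few errors becomes exact.

Several ingredients are borrowed. The recursion on dimension and the pairing of variables come from [4], [12] and [15]. The backtracking follows the noisy binary search of Feige, Raghavan, Peleg and Upfal [5]. Proposition 3 rests on a weak form of Forster's radial isotropic position [6]. Tentative discarding was used for other search problems by Kirkpatrick and Snoeyink [10].

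Section II describes the flattening transformation, Section III the algorithm, and Section IV the lower bound.

## II. The Transformation

A set is *simple* if it is a Boolean combination of $O(1)$ linear inequalities in $O(1)$ variables. Projections of simple sets are simple, and are found in $O(1)$ steps by Fourier–Motzkin elimination. The same holds for convex hulls: split the set into convex pieces and add the cones over these pieces.

A *region* is a nonempty relatively open polyhedron in $\mathbb R^d$ with at most $d+1$ facets. A point is a region. An affine function is *resolved* on a region if its sign ($+$, $0$ or $-$) is constant there. We use the following known results, all deterministic.

**Proposition 1** [15]. For fixed $d$, (LMCK) can be solved in $O(N)$ steps.

**Proposition 2.**

(a) ($\varepsilon$-approximations [11].) Fix $\varepsilon>0$. Given simple sets $X_i,X'_i$ for $1\le i\le n$, one can find in $O(n)$ steps a sample of $O(1)$ indices with the following property. For every point, the proportion of the $X_i$ containing it differs by at most $\varepsilon$ from that proportion in the sample, and likewise for the $X_i'$.

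(b) (Cuttings [2], [11].) Given a region $\sigma$ and two lists of affine functions, one can find in linear time $O(1)$ disjoint subregions of $\sigma$, of the same dimension, whose closures cover $\sigma$, and on each of which at least half of each list is resolved.

The next proposition determines how much each chain will be flattened.

**Proposition 3.** There is a constant $\kappa\in(0,1)$, depending only on $d$, with the following property. Given nonzero $\alpha_1,\dots,\alpha_n\in\mathbb R^d$ and positive $w_1,\dots,w_n$, one can find in $O(n)$ steps numbers $\eta_k\in[0,w_k]$ such that $\eta_k=w_k$ for at least $\kappa n$ indices, and

$$\sum_{k\in S}\eta_k|\alpha_k\cdot u|\le\sum_{k\notin S}\eta_k|\alpha_k\cdot u|\qquad\text{whenever }u\in\mathbb R^d,\ |S|<\kappa n.\tag{7}$$

*Proof.* We may assume that the first coordinate is nonzero in at least $n/d$ of the vectors. For $j=1,\dots,d$ we construct a set $E$ of at least $n/(d2^j)$ indices, a linear map $Q$, and a constant $c\in(0,1]$ depending only on $j$, such that:

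- (i) $Q\alpha_k\ne0$ for $k\in E$, and on $E$ the first $j$ coordinates of $\alpha_k$ are given by a single linear function of $Q\alpha_k$;
- (ii) for every $u$, at least $c|E|$ indices $k\in E$ satisfy $|u\cdot Q\alpha_k|\ge c\|u\|_1\|Q\alpha_k\|_\infty$.

For $j=1$, let $Q$ be the first coordinate, let $E$ consist of the indices where it is nonzero, and put $c=1$.

To pass from $j$ to $j+1$, divide $Q\alpha_k$ and coordinate $j+1$ of $\alpha_k$ by $\|Q\alpha_k\|_\infty$, obtaining $v_k$ and $\zeta_k$. Call $|\zeta_k-\lambda\cdot v_k|$ the residual of $k$ at $\lambda$. Apply Proposition 2(a), with error $c/8$, to the sets of pairs $(\lambda,s)$ for which the residual is $>s$, respectively $\ge s$.

Choose $\lambda$ and the least $s\ge0$ such that at most a fraction $c/4$ of the sample has residual greater than $s$. This takes $O(1)$ linear programs of constant size. At most $c|E|/2$ indices have residual greater than $s$ at $\lambda$. If $s=0$, discard them and keep $Q$. Then (i) holds for $j+1$, and (ii) holds with $c/2$.

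Suppose $s>0$. By minimality, at any $\lambda'$ more than a fraction $c/4$ of the sample has residual at least $s$. Hence so do at least $c|E|/8$ indices. Append to $Q$ the linear coordinate whose scaled value is $\zeta_k'=(\zeta_k-\lambda\cdot v_k)/s$. This gives (i). For (ii), let $\|u\|_1+|\nu|=1$.

- If $|\nu|\le c/4$, at least $c|E|/2$ indices have both $|\zeta_k'|\le1$ and $|u\cdot v_k|\ge3c/4$. For these, $\|(v_k,\zeta_k')\|_\infty=1$ and $|u\cdot v_k+\nu\zeta_k'|\ge c/2$.
- If $|\nu|>c/4$, put $\rho_k=|\zeta_k'+u\cdot v_k/\nu|$. At least $c|E|/8$ indices have $\rho_k\ge1$. For these, $\|(v_k,\zeta_k')\|_\infty\le2\rho_k/|\nu|$, while $|u\cdot v_k+\nu\zeta_k'|=|\nu|\rho_k$.

Thus (ii) holds with $c^2/32$ in every case.

Take the final $E,Q,c$. Let $\theta$ be the $\lceil c|E|/2\rceil$-th smallest of the numbers $w_k\|Q\alpha_k\|_\infty$, $k\in E$. Put

$$\eta_k=\min\{w_k,\ \theta/\|Q\alpha_k\|_\infty\}\quad(k\in E),\qquad\eta_k=0\quad(k\notin E).$$

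At least $c|E|/2$ indices have $\eta_k=w_k$. Given $u$, property (i) provides $u'$ with $\alpha_k\cdot u=u'\cdot Q\alpha_k$ on $E$. Each term $\eta_k|\alpha_k\cdot u|$ is at most $\theta\|u'\|_1$. By (ii) and the choice of $\theta$, at least $c|E|/2$ terms are at least $c\theta\|u'\|_1$. Hence any set of at most $c^2|E|/4$ terms carries at most half of the total. We may take $\kappa=c^2/(d2^{d+2})$. Q.E.D.

We now turn to the dual of (LMCK). Absorb the offsets $\beta_k$ into $a_0$, and make each variable of $I'$, together with its slack, into a set of size two. Sets other than the $K$ chains are called *ordinary*. The dual problem is to minimize

$$F(y)=\sum_k\max_{j\in J_k}(a_j\cdot y-c_j)-a_0\cdot y$$

over the polyhedron with a constraint $a_j\cdot y\le c_j$ for each variable outside the sets. Add the constraints $y\ge0$, and call the resulting polyhedron $D$. The added constraints are dealt with in the proof of Theorem 1.

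For the analysis of correctness, assume that $F$ attains its minimum on $D$. Let $y^*$ be the lexicographically least minimizer, which exists because $y\ge0$ on $D$. Since $F$ is piecewise linear, its directional derivative satisfies

$$\big(F'(y^*;y-y^*),\ y-y^*\big)>_{lex}0\qquad(y\in D,\ y\ne y^*).\tag{8}$$

Neither the algorithm nor its time bound depends on the existence of $y^*$.

For a chain $k$ define

$$l_k^-(y)=1+|\{l:s_{kl}<\alpha_k\cdot y\}|,\qquad l_k^+(y)=1+|\{l:s_{kl}\le\alpha_k\cdot y\}|.$$

These are the first and last indices that attain the chain's maximum in $F(y)$. Write $l_k^\pm=l_k^\pm(y^*)$, and let $z_k^\pm$ be the corresponding values $z_{kl}$. The chain contributes $z_k^+\,\alpha_k\cdot u$ to $F'(y^*;u)$ if $\alpha_k\cdot u\ge0$, and $z_k^-\,\alpha_k\cdot u$ otherwise.

A *subproblem* consists of a region $\Delta$ and the following data:

- for each ordinary set, a sublist of its affine functions that has the same maximum on $\Delta$;
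- a sublist of the constraints of $D$, such that the omitted ones hold on $\Delta$;
- for each chain, an interval $R_k$ of indices containing $l_k^+(y)$ for all $y\in\Delta$, and numbers $p_k\le q_k$.

Put $\tilde z_{kl}=\min\{q_k,\max\{p_k,z_{kl}\}\}$. A chain is *frozen* if $p_k=q_k$, and *live* otherwise. Frozen chains and lists of length one are not stored individually. We keep only a vector $g$, the sum of $-a_0$, the vectors $p_k\alpha_k$ of the frozen chains, and the gradients from the lists of length one.

The *ordinary size* $\mu$ is the number of listed constraints plus the sum, over the ordinary sets, of the list length minus one. The *size* $m$ is $\mu$ plus the number of live chains. A subproblem occupies $O(m+1)$ words.

A subproblem is *sound* if there are real numbers $\gamma_k$, one for each chain, such that

$$\sum_k\gamma_k|\alpha_k\cdot u|\ge0\qquad\text{for all }u\in\mathbb R^d,\tag{9}$$

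and, for all $l\in R_k$,

$$l\ge l_k^+\ \Rightarrow\ \tilde z_{kl}\ge z_k^++\gamma_k,\qquad l\le l_k^-\ \Rightarrow\ \tilde z_{kl}\le z_k^--\gamma_k.\tag{10}$$

The initial subproblem has $\Delta=\mathbb R^d$, complete lists and intervals, and $[p_k,q_k]=[z_{k1},z_{kn_k}]$. It is sound with all $\gamma_k=0$. Passing to a smaller region preserves soundness. We use three further operations.

*Pruning.* Pair off the functions within each ordinary list. The differences of the pairs, together with the listed constraints, are the *ordinary tests*. There are at least $\mu/2$ of them. A resolved pair lets us delete one function, and a resolved constraint that holds on the region can be deleted. If a constraint fails throughout the region, we record it, call the subproblem *void*, and put $\mu=m=0$. Thus resolving half of the ordinary tests reduces $\mu$ to at most $3\mu/4$. Soundness is preserved.

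*Narrowing.* Replace $R_k$ by a subinterval $[i,j]$ that still contains $l_k^+(y)$ throughout the region. Replace $[p_k,q_k]$ by $[\tilde z_{ki},\tilde z_{kj}]$. No value $\tilde z_{kl}$ with $i\le l\le j$ changes, so soundness is preserved.

*Flattening.* Let $A$ be a set of live chains that have just been narrowed. Apply Proposition 3 to $A$, with $w_k=(q_k-p_k)/2$. Replace $[p_k,q_k]$ by $[p_k+\eta_k,q_k-\eta_k]$. This freezes at least $\kappa|A|$ chains.

Call a chain *hit* if $R_k$ contains $l_k^-$ or $l_k^+$.

**Proposition 4.** Flattening preserves soundness if fewer than $\kappa|A|$ chains of $A$ are hit.

*Proof.* Each $\tilde z_{kl}$ moves by at most $\eta_k$. For a hit chain, (10) therefore holds with $\gamma_k-\eta_k$.

For a chain that is not hit, (10) holds with $\gamma_k+\eta_k$. Indeed, if $R_k=[i,j]$ lies above $l_k^+$, only the first implication applies. Every new value is at least

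$$p_k+\eta_k=\tilde z_{ki}+\eta_k\ge z_k^++\gamma_k+\eta_k.$$

The case where $R_k$ lies below $l_k^-$ is symmetric. If $R_k$ lies strictly between the two indices, (10) is vacuous. By (7), these changes to the $\gamma_k$ preserve (9). Q.E.D.

A *claim* is a pair $(C,P)$, where $C\subseteq\mathbb R^d$ is simple and convex and $P$ is a set of $O(1)$ points. It is *true* if $y^*\in C\cup P$. It *excludes* $\Delta$ if $C\cap\Delta=\emptyset$. The *conjunction* of $O(1)$ claims is formed by intersecting the sets $C$ and uniting the sets $P$. A conjunction of true claims is true.

**Proposition 5.** From a subproblem of size zero one can compute, in $O(1)$ steps, a claim excluding $\Delta$. The claim is true if the subproblem is sound.

*Proof.* If the subproblem is void, take the halfspace of the recorded constraint, with $P=\emptyset$. Otherwise $\Delta\subseteq D$. Let

$$C=\{v:\ (g\cdot v,\,v)<_{lex}(g\cdot y,\,y)\ \text{ for all }y\in\Delta\}.$$

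This set is simple, convex and disjoint from $\Delta$. Put $P=\Delta$ if $\Delta$ is a point, and $P=\emptyset$ otherwise.

Assume soundness, and let $y\in\Delta$ and $u=y-y^*$. The remaining gradient of an ordinary set is a subgradient of its term of $F$ at $y$. By convexity, its product with $u$ is at least that term's contribution to $F'(y^*;u)$. For a chain, apply (10) with $l=l_k^+(y)$. We have $l\ge l_k^+$ if $\alpha_k\cdot u>0$, and $l\le l_k^-$ if $\alpha_k\cdot u<0$. Summing and using (9),

$$g\cdot u\ \ge\ F'(y^*;u)+\sum_k\gamma_k|\alpha_k\cdot u|\ \ge\ F'(y^*;u).$$

By (8), $(g\cdot y^*,y^*)<_{lex}(g\cdot y,y)$ for every $y\in\Delta$ other than $y^*$. Hence either $y^*\in C$, or $y^*$ is the least point of $\Delta$ in this order. A relatively open region has a least point only if it is a single point. Q.E.D.

## III. The Algorithm

We first show how to combine many claims, a few of which may be false. Put $\varepsilon=1/(16(d+1))$.

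**Proposition 6.** From claims $(C_\tau,P_\tau)$, $1\le\tau\le T$, one can compute in $O(T)$ steps a claim $(C,P)$ such that:

- (i) every point of $C$ lies in more than $3T/4$ of the sets $C_\tau$;
- (ii) $(C,P)$ is true if at most $\varepsilon T$ of the given claims are false.

*Proof.* Apply Proposition 2(a) to the sets $C_\tau$ and $C_\tau\cup P_\tau$. Let $U$ consist of the points lying in at least a fraction $1-2\varepsilon$ of the sampled $C_\tau$. Let $C$ be the convex hull of $U$, and let $P$ be the union of the sampled $P_\tau$.

A point of $C$ is a convex combination of $d+1$ points of $U$. It therefore lies in at least a fraction $1-2(d+1)\varepsilon$ of the sampled sets, and in at least a fraction $1-(2d+3)\varepsilon>3/4$ of all the sets. Under the hypothesis of (ii), at least a fraction $1-2\varepsilon$ of the sampled claims are true. Then $y^*\in P$ or $y^*\in U$. Q.E.D.

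The algorithm remembers earlier searches by partitioning the indices of each chain into intervals, called *blocks*. Initially each chain is one block. The blocks are shared by all recursive calls. Those of a chain are stored as the leaves of a balanced binary tree. Updates copy the affected path, so an old version can be used or restored by keeping its root.

The *search tree* of a chain is its tree of blocks, continued below each block by repeated halving down to single indices. The continuation is implicit. A node that splits its interval between $l$ and $l+1$ carries the test $\alpha_k\cdot y-s_{kl}$. Going right exactly when the test is nonnegative leads to $l_k^+(y)$.

Let $b_k^\pm$ be the length of the block containing $l_k^\pm$. Our potential is

$$\Psi=\sum_k\big(\lceil\log b_k^-\rceil+\lceil\log b_k^+\rceil\big).$$

For $1\le m\le J$, put $L(m)=4+2\log(J/m)$ and $\Lambda(m)=\log L(m)$. The logarithm is concave and $mL(m)$ is increasing. Consequently,

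$$\text{any set of at most }m\text{ chains contributes less than }mL(m)\text{ to }\Psi.\tag{11}$$

The following procedure receives a subproblem $\Pi$ of size at most $J$, and a number $B>0$, possibly infinite. It returns a claim excluding the region of $\Pi$. We shall see that if $\Pi$ is sound, a false answer lowers $\Psi$ by at least $B$. The constant $c_0$ is fixed in Proposition 8.

**Algorithm SEPARATE$(\Pi,B)$**

1. Let $\Delta$ and $m$ be the region and size of $\Pi$. If $m=0$, record the claim of Proposition 5 and go to 6. Otherwise set
$$B_0=\min\{B,mL(m)\},\quad t=\Big\lceil\frac{4B_0}{\kappa m}\Big\rceil,\quad h=\lceil c_0\Lambda(m)\rceil,\quad T=\frac{h+t}{\varepsilon}.$$
Save the current search trees of the live chains.

2. Create a stack. An entry holds a region, ordinary data valid on it, and one node in each saved tree. Entry 0 holds $\Delta$, the ordinary data of $\Pi$, and the roots. A chain is *settled* in an entry if its node is a single index or has depth $h+t$. Perform $T$ *rounds*, as follows.

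   (a) Let $\sigma$ be the top region. Apply Proposition 2(b) to its ordinary tests and to the node tests of its unsettled chains.

   (b) Within the affine hull of $\Delta$, consider the hyperplanes $H$ spanned by facets of $\sigma$ or of the subregions found in (a). For each $H$ meeting $\Delta$, call SEPARATE$(\Pi_H,m)$. Here $\Pi_H$ is a copy of $\Pi$ with region $\Delta\cap H$. Let $(C_\tau,P_\tau)$ be the conjunction of the answers, or $(\mathbb R^d,\emptyset)$ if there are none.

   (c) If $C_\tau$ meets $\sigma$, push a copy of the top entry, with the subregion containing $C_\tau\cap\Delta$ as its region. In this entry, prune the ordinary data, and advance each unsettled chain with a resolved test to the appropriate child. If $C_\tau$ misses $\sigma$, pop the top entry unless it is entry 0.

3. Apply Proposition 6 to the claims of the $T$ rounds, and record the resulting claim $(C,P)$.

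4. If $C$ meets $\Delta$, give $\Pi$ the region and ordinary data of entry $T/2$. Narrow each chain settled there to the intersection of $R_k$ with its node. Let $A$ be the set of settled chains that remain live. If $|A|\ge m/4$, flatten $A$, and split the blocks of each chain in $A$ at both ends of its node.

5. If $B\ge mL(m)$, restore the blocks saved in step 1. If $C$ met $\Delta$, return to step 1.

6. Return the conjunction of at most $d+1$ recorded claims that together exclude the original region.

One pass through steps 1–5 with $m>0$ is a *stage*.

**Proposition 7.** Whether or not the claims are true, the algorithm is well defined and returns a claim excluding its original region. A stage that returns to step 1 reduces the size to at most $(1-\kappa/4)m$.

*Proof.* Use induction on the dimension of $\Delta$. In step 2(c), the convex set $C_\tau\cap\Delta$ avoids all the hyperplanes of step 2(b). It is therefore either disjoint from $\sigma$ or contained in one subregion.

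Fix $y\in\Delta$. Among the entries above entry 0, count those that contain $y$ and subtract the number that do not. A round with $y\in C_\tau$ either pushes an entry containing $y$ or pops one not containing it. It raises the count by one. Any other round lowers the count by at most one.

If $y\in C$, Proposition 6(i) shows that the final count exceeds $T/2$. The stack regions are nested, so entry $T/2$ exists and contains $y$. Thus step 4 is well defined, and its new region contains $C\cap\Delta$.

Let $r=m-\mu$ be the number of live chains. Each push advances at least half of the unsettled chains. If more than $r/2$ were unsettled in entry $T/2$, the depths there would total more than $rT/8\ge r(h+t)$, which is impossible. So at least $r/2$ chains are settled. The ordinary size of that entry is at most $(3/4)^{T/2}\mu\le\mu/2$.

If $|A|<m/4$, the size falls by at least $r/2-|A|+\mu/2\ge m/4$. Otherwise flattening freezes at least $\kappa m/4$ chains.

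It remains to justify step 6. The last recorded claim excludes the last region. Proceed backwards through the stages. If some claims exclude the new region of a stage, adding that stage's claim excludes its old region. By Helly's theorem, at most $d+1$ of these claims suffice. They are found in $O(1)$ steps per stage. In particular, the description length of the returned claim is independent of the number of stages. Since the recursion has depth at most $d+1$, all claims have bounded description length. Q.E.D.

In a call of initial size $m$, say that a stage has *level* $i$ if its size $m'$ lies in $(m/2^{i+1},m/2^i]$. By Proposition 7,

$$\text{there are }O(1)\text{ stages of level }i,\text{ and for them }L(m')\le L(m)+2i+2.\tag{12}$$

From now on we consider an outermost call with $B=\infty$, started with one block per chain, together with its recursive calls. In each recursive call, $B$ equals the initial size.

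**Proposition 8.** If $c_0$ is sufficiently large, the block trees saved in step 1 have height at most $h$.

*Proof.* The hidden constants in this proof are independent of $c_0\ge1$. A stage of size $m$ has $O(c_0L(m))$ rounds, each with $O(1)$ recursive calls. Apart from those calls, it makes at most two splits in any chain.

Consider a recursive call of initial size $m$. A stage of size $m'$ keeps its splits only if $m<m'L(m')$. By (12), its level is then $O(\Lambda(m))$. There are therefore $O(L(m))$ such stages, and each has $L(m')=O(L(m))$. By induction on $j$, a completed recursive call in dimension $j$ leaves $O((c_0L(m)^2)^{j+1})$ splits in any one chain. Completed stages of the outermost call leave none.

When a stage of size $m$ begins, at most $d+1$ calls are unfinished, and their initial and current sizes are at least $m$. The splits present come from their completed stages and from completed calls within their current stages. The same count, and the fact that $L$ is decreasing, bound these by $O((c_0L(m)^2)^{d+1})$ per chain.

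The height is thus $O(\log c_0+\Lambda(m))$. This is at most $c_0\Lambda(m)$ for large $c_0$. Q.E.D.

**Proposition 9.** No call ends with a larger $\Psi$ than it began with. If $\Pi$ is sound and SEPARATE$(\Pi,B)$ returns a false claim, then $\Psi$ has fallen by at least $B$. In particular, for sound $\Pi$ and $B=\infty$ the claim is true.

*Proof.* The net effect of a stage is to refine the blocks or leave them unchanged. This proves the first assertion. For the second, use induction on the dimension.

Consider a stage that starts with a sound subproblem. Call it *bad* if either

- (i) more than $\varepsilon T$ of its rounds produce false claims, or
- (ii) it flattens a set $A$ in which at least $\kappa|A|$ chains are hit.

A stage that is not bad records a true claim and leaves a sound subproblem, by Propositions 6 and 4. If no stage is bad, Proposition 5 completes the proof that all recorded claims are true. It suffices to show that a bad stage lowers $\Psi$ by at least $B$.

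In case (i), each $\Pi_H$ is sound. By induction, each round with a false claim lowers $\Psi$ by at least $m$. The rounds run one after another, so the total decrease is at least $\varepsilon Tm\ge tm\ge B_0$.

In case (ii), take a hit chain of $A$. It is live after narrowing, so its node is not a single index and has depth $h+t$. By Proposition 8, the node arises by at least $t$ halvings from a block present at the start of the stage. Each halving lowers the rounded-up logarithm of the length by at least one. The node contains $l_k^-$ or $l_k^+$, and after step 4 the block of that index lies inside the node. Hence the chain's contribution to $\Psi$ has fallen by at least $t$. The total decrease is at least $\kappa|A|t\ge\kappa mt/4\ge B_0$.

In both cases $\Psi$ falls by at least $B_0$ before step 5. Only chains that were live at the start of the stage are affected. By (11), it follows that $B_0<mL(m)$. Therefore $B_0=B$, and step 5 does not restore the blocks. Q.E.D.

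**Proposition 10.** On a subproblem of size $m\ge1$ whose region has dimension $j$, SEPARATE takes $O(m\Lambda(m)^{j+1})$ steps if $B=m$, and $O(mL(m)\Lambda(m)^j)$ steps if $B=\infty$.

*Proof.* Use induction on $j$. A round in a stage of size $m'$ takes $O(m')$ steps and makes $O(1)$ calls in dimension $j-1$, with none when $j=0$. It therefore costs $O(m'\Lambda(m')^j)$.

By Proposition 8, and the count in its proof, the block updates of the stage take $O(m'\Lambda(m'))$ steps. Since $T=O(\Lambda(m')+B_0/m')$, the whole stage costs

$$O\Big(\big(m'\Lambda(m')+\min\{B,m'L(m')\}\big)\,\Lambda(m')^j\Big).$$

Put $L_i=L(m)+2i+2$. By (12), the cost of the call is at most a constant times

$$\sum_{i\ge0}\Big(m2^{-i}\log L_i+\min\{B,\ m2^{-i}L_i\}\Big)(\log L_i)^j.$$

For $B=\infty$, the inequality $L_i\le(i+2)L(m)$ bounds the sum by $O(mL(m)\Lambda(m)^j)$.

For $B=m$, the terms arising from $m2^{-i}\log L_i$ similarly total $O(m\Lambda(m)^{j+1})$. Of the other terms, each with $i\le2\Lambda(m)$ is $O(m\Lambda(m)^j)$. For larger $i$ we have $L_i=O(2^{i/2})$, so those terms total $O(m)$. Q.E.D.

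**Theorem 1.** Let $d$ be fixed. Suppose that (LMCK) has $K\ge1$ chains, with $J$ variables in all, and $M$ other variables. Suppose that the vectors $\alpha_k,\beta_k$ are given, and that each pair $(z_{kl},c_{kl})$ can be accessed in constant time. Put $L=4+2\log(J/K)$. Then a deterministic algorithm finds the nonzero components of an optimal solution, or reports infeasibility or unboundedness, in

$$O\big(M+KL(\log L)^d\big)\ \text{ steps}.$$

*Proof.* We first reduce the ordinary data by the usual multidimensional search. The following procedure receives a subproblem whose chains still have their initial data. Such a subproblem is sound. The procedure returns a true claim excluding its region $\Delta$.

If $\mu\le K$, call SEPARATE$(\Pi,\infty)$. The size is zero or lies between $K$ and $2K\le J$, so Propositions 9 and 10 apply. The call leaves the blocks as it found them.

If $\mu>K$, apply Proposition 2(b) to $\Delta$ and the ordinary tests. Recursively obtain true claims excluding the nonempty sections of $\Delta$ by the facet hyperplanes of the subregions. Their conjunction either excludes $\Delta$, and is returned, or meets $\Delta$ only within one subregion. In the latter case, prune on that subregion and continue there. Combine the claims as in step 6.

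Let $V_j(\mu)$ bound the time in dimension $j$, with $V_{-1}=0$. For $\mu\le K$ we have $V_j(\mu)=O(KL(\log L)^j)$. For $\mu>K$,

$$V_j(\mu)\le O(\mu)+O(1)\,V_{j-1}(\mu)+V_j(3\mu/4).$$

Induction on $j$ gives

$$V_j(\mu)=O\Big(\mu+KL\big(\log L+\log(1+\mu/K)\big)^j\Big).$$

If $\mu/K\le L^2$, the second term is $O(KL(\log L)^j)$. Otherwise $L<\sqrt{\mu/K}$, and that term is $O(\mu)$. Initially $\mu\le M+d$. Within the stated time we therefore obtain a true claim $(C,P)$ excluding $\mathbb R^d$. Then $C$ is empty, so $y^*$ is one of the $O(1)$ points of $P$.

Run this procedure for each of the $2^d$ ways of changing the signs of the rows (1). Let $Y$ be the set of all points obtained, expressed in the original coordinates. If (LMCK) has an optimal solution, its dual has an optimal solution in some orthant. The run for that orthant shows that $Y$ contains a dual optimum.

For each $y\in Y$, find all the indices $l_k^\pm(y)$ by binary search. This takes $O(KL)$ steps. In each chain retain only these indices and the two ends. Retain all the other variables. The restricted problem has $O(M+K)$ variables, and we solve it by Proposition 1.

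The two ends of a chain generate all its attainable weights, so feasibility is unchanged. Directions of unboundedness involve only variables outside the multiple choice sets, so they too are unchanged.

Finally, suppose an optimal solution exists, and let $y\in Y$ be dual optimal. By complementary slackness, that solution uses in chain $k$ only indices from $l_k^-(y)$ to $l_k^+(y)$. The corresponding points $(z_{kl},c_{kl})$ lie on one segment, and both of its ends were retained. The restricted problem therefore has the same optimal value. Q.E.D.

## IV. Limits to Further Improvement

Only the factor $(\log L)^d$ in (6) leaves room for improvement.

**Theorem 2.** Let $d,K\ge1$, $n\ge2$ and $M\ge0$. Consider a randomized algorithm that finds $Z^*$ with probability at least $2/3$ on every instance with $K$ chains of length $n$ and $M$ other variables. On some such instance it reads $\Omega(M+K\log n)$ entries in expectation.

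*Proof.* Take $a_0=\beta_k=0$, and let every $\alpha_k$ be the first unit vector. Choose $t_1,\dots,t_K$ independently and uniformly from $\{1,\dots,n\}$. Put

$$z_{kl}=\begin{cases}l-n-1&l<t_k,\\0&l=t_k,\\l&l>t_k,\end{cases}\qquad c_{kl}=z_{kl}^2.$$

Let the other $M$ variables belong to $I'$ and have zero weight and cost. Then $Z^*=0$.

Call these $M$ variables and the $K$ entries $t_k$ *special*. Lowering one special cost to $-1$ preserves (4) and makes $Z^*$ negative. The algorithm cannot distinguish the two instances without reading that cost. On the unaltered instance, it must therefore read each special entry with probability at least $1/3$. This accounts for $M/3$ expected reads outside the chains.

Fix a chain $k$, the algorithm's random choices, and the other $t_i$. Reading entry $l$ of chain $k$ reveals only whether $l$ is below, equal to or above $t_k$. Hence at most $2^q-1$ values of $t_k$ can be found within the first $q$ reads of this chain.

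For $q=\lfloor\log(1+n/6)\rfloor$, this event has probability at most $1/6$. So with probability at least $1/6$, the chain is read at least $q+1=\Omega(\log n)$ times. Summing over the chains and fixing a worst choice of the $t_k$ proves the theorem. Q.E.D.

We do not know whether $O(M+KL)$ can be attained for every fixed $d$. Theorem 1 also spends linear time on sets that are not collinear. Proposition 4 relies on the linear order of a chain, and extending the sublinear term to general preprocessed sets would need a further idea.
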